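# On the Limits of Online Sequencing Policies for Linear Storage Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardonha, Cire, and Villa Real gave a 7-competitive policy for minimizing the total response time of online read requests on a magnetic tape. This paper studies how far deterministic policies can reduce that factor. If the head movement ignores both the requests and the file boundaries, 7 is optimal. If it may depend on the file layout but not on the requests, and an additive term proportional to the largest file size is allowed for each request, the optimal factor is exactly $c^*\approx4.7785$, the largest root of $c^3-6c^2+5c+4$. Without the additive term, we obtain 5.16. Finally, we present a policy that reacts to requests and is $16/5$-competitive, improving on the factor 4 that follows from general results on online routing. If reads cannot be interrupted, no deterministic policy has a ratio below $1+\sqrt2$.

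## 1 Introduction

Magnetic tapes hold much of the archival data kept by data centers. They are inexpensive and durable, but slow to access: a single head travels along the medium, and data can be read in only one direction. The waiting time of users therefore depends heavily on how the head is scheduled.

In this work, we consider the online linear tape sequencing problem (LTS) of Cardonha et al. (2021). The head starts at the end of the tape, requests arrive over time, and the objective is the sum of the times at which the requested reads begin. Their augmenting reading interval policy (ARI) makes round trips of doubling length and reads all files on the way back. They show that ARI is 7-competitive and that no other growth rate does better. This leaves open whether the factor 7 is inherent to tapes, to policies whose movement is fixed in advance, or only to ARI.

The difficulty is that a policy has two competing duties. It must advance to distant files, and it must keep returning to files it has already passed, since these may be requested at any time. The one-way reading restriction makes both duties costly. Advancing over a file does not read it, and reading each file along the way cuts the rate of advance to one third.

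We show that the attainable ratio depends on the information that the policy uses. Table 1 lists the results.

| Head movement may depend on | Lower bound | Upper bound |
|---|---|---|
| Tape length and gcd of the file sizes | 7 (Proposition 1) | 7 (ARI) |
| Layout, with an additive term $O(s_{\max})$ per request | $c^*\approx4.7785$ (Theorem 1) | $c^*$ (Theorem 2) |
| Layout, with no additive term | $c^*$ (Theorem 1) | 5.16 (Theorem 2) |
| Layout and requests released so far | $1+\sqrt2$ (Proposition 2) | $16/5$ (Theorem 3) |

*Table 1: Competitive ratios of deterministic policies with uninterruptible reads. Here $s_{\max}$ is the largest file size.*

*Summary of contributions.* Our first main result is the exact threshold $c^*$. The lower bound covers arbitrary head movements and needs only files of equal size. It also limits the method used to analyze ARI, which compares each request with its response time in isolation: in that sense, not even an offline schedule can guarantee a factor below $c^*$. Our second main result is an adaptive policy that passes this barrier and achieves $16/5$. At the price of a factor $1+\epsilon$, it can be implemented with polynomially many arithmetic operations. We do not determine the optimal ratios in the last two rows of Table 1.

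*Paper structure.* §2 discusses earlier work, and §3 defines the model. §4 treats policies that ignore the requests, and §5 treats adaptive policies. §6 concludes. The theorems are proved in the main text, and the remaining proofs are in the appendix.

## 2 Related Work

The single-track tape model was introduced by Cardonha and Villa Real (2016, 2018). When all requests are available at time zero, Honoré et al. (2022) and Cardonha et al. (2021) solve it by dynamic programming. The First-File-Last policy (FILA), which reads each requested file as soon as the head reaches it, is a 3-approximation in that setting. If response times are measured from the release of each request, no bounded competitive ratio is possible (Cardonha et al. 2021). As in the analysis of ARI, we measure them from the start of operations.

The online LTS is related to the online traveling repairperson problem (TRP) and the dial-a-ride problem. Feuerstein and Stougie (2001) prove lower bounds of $1+\sqrt2$ and 3 for these problems, respectively, and Proposition 2 adapts their adversary to tapes. Bienkowski et al. (2021), building on Hwang and Jaillet (2018), give a 4-competitive deterministic algorithm for a broad class of routing problems. They do not discuss tapes, but their framework applies, because an unfinished read can be completed while the head returns to its starting point. To our knowledge, this is the best previous deterministic bound for the online LTS. Maharjan and Sharma (2026a) obtain 3.877 for the TRP and the uncapacitated dial-a-ride problem.

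Our adaptive policy borrows the capped planning objective of these works, and Lemma 1(b) is a form of Lemma 6 of Bienkowski et al. (2021). Averaging over turning points is a familiar device for latency objectives (Goemans and Kleinberg 1998). The new ingredient is the option of extending a trip, based on requests that arrived during the trip, before a single sweep serves everything left behind.

Policies that ignore the requests resemble strategies for linear search and online bidding (Baeza-Yates et al. 1993, Chrobak et al. 2008). Proposition 1 uses the standard lower-bound argument from that literature. Czyzowicz et al. (2017) study searchers that are slower in unexplored territory, but with no obligation to revisit points. For the TRP on a half-line, where points are served in both directions, Maharjan and Sharma (2026b) analyze request-independent round trips with ratio $2+\sqrt3$ under a scale-separation assumption. Theorem 1 shows that no such ratio is possible on a tape.

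## 3 The Online Linear Tape Sequencing Problem

We describe the problem in §3.1 and the policy classes and assumptions in §3.2.

### 3.1 Problem Description

The end of the tape where the head starts is called *home*, and the *depth* of a position is its distance from home. We number the files from home, which reverses the numbering of Cardonha et al. (2021). File $i$ occupies $[x_{i-1},x_i]$, where $0=x_0<x_1<\dots<x_n=L$ are integers, and we call $x_i$ its depth. The head moves at speed at most one and may wait. A *read* of file $i$ is a movement at full speed from $x_i$ to $x_{i-1}$. A *sweep* from depth $p$ is a movement at full speed from $p$ to home that reads every file of depth at most $p$.

A request $j$ specifies a file of depth $d_j$, a release time $a_j\ge0$, and a weight $w_j>0$. Its *response time* $R_j$ is the starting time of the first read of its file that starts at or after $a_j$. The cost of a schedule is $\sum_jw_jR_j$, and OPT denotes the minimum cost. Every schedule satisfies
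$$R_j\ge y_j\equiv\max\{a_j,d_j\},$$
and equality is attainable when $j$ is the only request.

An online policy knows the layout $(x_1,\dots,x_n)$ and learns of request $j$ at time $a_j$. It is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}$ on every finite instance. We write $z^+\equiv\max\{z,0\}$ and $w(S)\equiv\sum_{j\in S}w_j$.

### 3.2 Policy Classes and Assumptions

All policies in this paper are deterministic. A policy is *oblivious* if its movements and reads depend only on the layout. It is *blind* if its movement depends only on $L$ and the greatest common divisor of the file sizes. ARI, with its last sweep repeated indefinitely, is blind.

Our upper bounds allow arbitrary weights and repeated requests for a file. Our lower bounds on competitive ratios use unit weights and at most one request per file. A read that has started must be completed. Our policies respect this restriction, and among the lower bounds only Proposition 2 relies on it.

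## 4 Oblivious Policies

This section determines what can be achieved without observing requests. We treat blind policies in §4.1, prove the lower bound in §4.2, and match it in §4.3. Let
$$P(c)\equiv c^3-6c^2+5c+4,\qquad Q(c)\equiv c^3-5c^2-c+1,$$
with largest roots $c^*\in(4.77,4.78)$ and $c^\circ\in(5.15,5.16)$, respectively. Note that $P<0$ on $[4,c^*)$.

### 4.1 Blind Policies

A blind policy must be prepared for a first file of any size. This forces it to behave like ARI.

**Proposition 1 (Optimality of ARI).** *No blind policy is $c$-competitive for $c<7$.*

### 4.2 A Lower Bound for Oblivious Policies

A policy that knows the layout can also read files on its way out. We show that this cannot lower the factor beyond $c^*$.

**Theorem 1 (Oblivious Lower Bound).** *Let $c<c^*$ and $K\ge0$, and consider a tape of $n$ unit-size files with $n$ sufficiently large. If every file is requested at each of the times $0,1,\dots,n$, then every schedule has a request with $R_j>cy_j+K$. Consequently, every oblivious policy costs more than $c\cdot\mathrm{OPT}+K$ on some instance with a single unit-weight request.*

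*Proof.* The second statement follows from the first by keeping only the offending request. For the first, we may assume $c\ge4$. Suppose that a schedule satisfies $R_j\le cy_j+K$ for all $j$, and let $\kappa\equiv K+c$. For every file $i$ and real $t\in[0,n-1]$, the request released at time $\lfloor t\rfloor+1$ shows that
$$\text{some read of file } i \text{ starts in } \big(t,\;c\max\{t,i\}+\kappa\big].\tag{1}$$
Constants in $O(\cdot)$ depend only on $c$ and $K$. We verify at the end that all times and depths used are below $n-1$.

**Rounds.** A *home time* is a time at which a read of file 1 ends. Its *frontier* is the largest file read so far. Let $T$ be a home time with frontier $F$, and let $T'$ be the next home time, with frontier $F'$. The first read of file $F+1$ cannot start before $T+F+1$. Applying (1) to files $F+1$ and 1 gives
$$2F\le T\le(c-1)F+O(1),\qquad T'\le cT+O(1).\tag{2}$$
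In particular, the quantity $z\equiv2F/T$ satisfies
$$\frac{2}{c-1}-O(1/T)\le z\le1.\tag{3}$$
If $F'=F$, then $z'\equiv2F'/T'$ is smaller than $z$. If $F'>F$, we call the round $[T,T']$ *advancing*. We show that an advancing round with large $F$ reduces $z$ by a constant.

**A point on the way back.** In an advancing round, the head is at depth $F'$ at some time $t_0\in(T,T')$. By (2) applied to $T'$, we have $t_0<T'<cF'$ when $F$ is large. The head is at home at time $T'$. By continuity, there is a time $t_1\in(t_0,T')$ at which its depth is $G\equiv t_1/c$. Then $G<F'$, and
$$Z\equiv t_1+G=(c+1)G$$
satisfies $T<Z\le T'$. Define
$$M\equiv\min\Big\{F,\ \frac{cT-Z}{c-1}\Big\}.$$
By (2), $M\ge-O(1)$.

**Forced reads.** We claim that every file $i$ with $M+\kappa<i<G-\kappa$ is read within $[T,t_1]$.

- If $i>F$, its first read starts after $T$. By (1), it starts no later than $ci+\kappa<Z-i$.
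- If $i\le F$, then $M=(cT-Z)/(c-1)$. Apply (1) with $t=T-i\ge i$. The resulting read starts after $T$, because the head cannot be at depth $i$ during $(T-i,T]$. It starts no later than $c(T-i)+\kappa$, which is less than $Z-i$ because $(c-1)(i-M)>\kappa$.

From time $t_1$ on, the head cannot reach depth $i$ before $t_1+G-i=Z-i$. In both cases the read therefore starts before $t_1$. Since $i<G$, it also ends before $t_1$, which proves the claim.

These reads move the head toward home by at least $G-M-O(1)$ in total, all at depths below $G$. Between $t_0$ and $t_1$, the head moves toward home by at least $F'-G$ at depths above $G$. Its net displacement over $[T,t_1]$ is $G$, so
$$t_1-T\ge G+2(F'-M)-O(1).$$
Since $t_1-G=\frac{c-1}{c+1}Z$, this gives
$$2F'\le\frac{c-1}{c+1}Z-(T-2M)+O(1).\tag{4}$$

**Eliminating $Z$.** Let $Z_0\equiv cT-(c-1)F$ and $\mu\equiv(T-2F)/Z_0$. Since $Z_0=c(T-2F)+(c+1)F$, we have $0\le\mu\le1/c$. If $Z\le Z_0$, then $M=F$ and $T-2M=\mu Z_0\ge\mu Z$. If $Z>Z_0$, then
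$$T-2M=\mu Z_0+\frac{2(Z-Z_0)}{c-1}\ge\mu Z.$$
Dividing (4) by $Z$ and using $T<Z\le T'$, we obtain
$$z'\le\Phi(z)+O(1/T),\qquad\text{where }\ \Phi(z)\equiv\frac{c-1}{c+1}-\frac{2(1-z)}{2c-(c-1)z}.\tag{5}$$

**The contradiction.** On $[0,1]$ we have $\Phi'(z)=2(c+1)/(2c-(c-1)z)^2\in(0,1)$. Hence $\Phi(z)-z$ is decreasing and 1-Lipschitz. At $z=2/(c-1)$, its value is
$$\frac{c-1}{c+1}-\frac{3c-5}{(c-1)^2}=\frac{P(c)}{(c+1)(c-1)^2}\equiv-\eta<0.$$
By (3) and (5), there is a constant $F_0$ such that every advancing round with $F\ge F_0$ has $z'\le z-\eta/2$. After $\lceil2/\eta\rceil+1$ such rounds, $z$ would be negative.

It remains to check that these rounds take place. By (1), some home time $T=O(F_0)$ has frontier at least $F_0$. By (2), the frontier cannot stay at $F$ beyond time $O(F)$, and its next value is $F'\le T'/2=O(F)$. The required rounds thus exist and involve only times and depths bounded in terms of $c$ and $K$. Any sufficiently large $n$ gives the contradiction. ∎

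### 4.3 A Matching Policy

The proof indicates how to avoid any loss. A round should end at time $Z_0$, and on the way out it should read exactly those new files that cannot wait for the sweep. The resulting Read-and-Sweep policy (RAS) combines the behavior of FILA with that of ARI.

For convenience, we extend the tape with infinitely many fictitious unit files. The real head waits at $L$ whenever the policy prescribes a larger depth.

<u>RAS Policy</u> (with parameter $c\ge c^*$):

1. Read file 1, and set $T=2x_1$ and $F=x_1$.
2. Repeat:
   - (a) Let $Z=cT-(c-1)F$, $\;G=Z/(c+1)$, and $E=(Z-T)/2-(G-F)$.
   - (b) Move away from home, reading each file with $F<x_i\le G$ upon reaching $x_i$.
   - (c) Continue to the largest file depth $F'\le E$, and sweep from there.
   - (d) Set $T$ to the current time and $F$ to $F'$.

For example, with unit files and $c=c^*$, the head is at home at time 14 with $F=4$. It then reads files 5 to 8 on the way out, turns at depth 13, and is back at time 48.

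**Theorem 2 (RAS Performance).** *For every tape and every request $j$:*

- *(a) RAS with $c=c^*$ satisfies $R_j\le c^*y_j+8s_{\max}$;*
- *(b) RAS with $c=c^\circ$ satisfies $R_j\le c^\circ y_j$, and is therefore 5.16-competitive.*

*Proof.* Every round starts with $T\ge2F$, which gives $G\ge F$. Moreover,
$$2(E-G)=\frac{c-3}{c+1}Z-(T-2F)\ge0,$$
because $Z\ge c(T-2F)$ and $c(c-3)\ge c+1$. Thus Step 2(c) is well defined. Since $T$ grows without bound, so does $G$, and every file is eventually reached.

The files read in Step 2(b) have total size at most $G-F$. The end time $T'$ of the round therefore satisfies
$$T'-2F'\le T+2(G-F)=Z-2E,\tag{6}$$
and in particular $T'\le Z$.

**Later reads.** A file of depth $x\le F$ was last read at time $T-x$. Its next read starts at $T'-x\le Z-x\le c(T-x)$. A file read in Step 2(b) is read after time $T$ and again before $Z\le cT$. Consecutive reads of a file thus start within a factor $c$ of each other. Hence a request released after the first read of its file has started satisfies $R_j\le ca_j$.

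**First reads.** File 1 is first read at time $x_1$. A file of depth $x\in(G,F']$ is first read by time $Z-x<cx$. A file of depth $x\in(F,G]$ is first read by time $3x+(T-2F)$. It remains to show that, for every file depth $x>F$,
$$T-2F\le(c-3)x+8s_{\max}\ \text{ in case (a)},\qquad T-2F\le(c-3)x\ \text{ in case (b)}.\tag{7}$$
Expanding the definitions in Step 2(a) yields the identity
$$Z-(c-1)E=-\frac{Q(c)\,D+(c-1)P(c)\,F}{2(c+1)},\qquad\text{where }D\equiv T-(c-1)F.\tag{8}$$

For $c=c^*$, the right-hand side equals $\lambda D$ with $\lambda=(3+6c-c^2)/(2c+2)\in(0,0.77)$. By (6) and $F'>E-s_{\max}$, the next value of $D$ satisfies
$$D'\le Z-2E-(c-3)(E-s_{\max})=\lambda D+(c-3)s_{\max}.$$
Initially $D<0$, and $0.77\cdot8+1.78<8$. By induction, $D\le8s_{\max}$ in every round. Since $T-2F=D+(c-3)F$, (7) follows.

For $c=c^\circ$, we have $Q(c)=0<P(c)$, so (8) gives $Z\le(c-1)E$. By (6), $T'-2F'\le(c-3)E$, and every file depth beyond $F'$ exceeds $E$. This proves (7) for the next round. In the first round, $T-2F=0$. ∎

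Theorems 1 and 2(a) show that $c^*$ is the least $c$ for which a guarantee $R_j\le cy_j+O(s_{\max})$ is possible.

## 5 Adaptive Policies

To go below $c^*$, a policy must observe the requests and let some of them wait longer for the benefit of others. We give a lower bound in §5.1, introduce a planning objective in §5.2, and analyze our policy in §5.3. Its implementation is discussed in §5.4.

### 5.1 A General Lower Bound

Starting to read a large file commits the head to a long movement, which an adversary can exploit.

**Proposition 2 (General Lower Bound).** *If reads cannot be interrupted, no policy is $c$-competitive for $c<1+\sqrt2$. The bound is 3 for policies that go directly to the only pending file and read it without waiting.*

### 5.2 Planning with a Horizon

A *route* $\gamma$ is a schedule that starts at home at time 0 and disregards release times. Let $\rho_j(\gamma)$ be the maximum of $a_j$ and the time at which $\gamma$ first starts to read the file of $j$. If $\gamma$ never reads that file, then $\rho_j(\gamma)=\infty$.

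Fix a finite family of routes. Until §5.4, it consists of the $n!$ orderings of the files, each executed without waiting. For a set $A$ of requests, a base time $\tau$, and a horizon $h\ge\tau$, define
$$g(h)\equiv\min_\gamma\sum_{j\in A}w_j\big(\min\{\rho_j(\gamma),h\}-\tau\big)^+.\tag{9}$$
Let $\gamma_h$ be a minimizer, with ties broken by a fixed order on the routes. We say that $\gamma_h$ *covers* $j$ if $\rho_j(\gamma_h)\le h$, and we let $U(h)$ be the weight of the requests in $A$ that it does not cover.

A request released after $h$ is never covered, and it adds the same amount to (9) for every route. Thus $\gamma_h$ and the requests it covers are known at time $h$, even if $A$ contains future requests.

**Lemma 1 (Horizon Comparison).** *The following statements hold:*

- *(a) The function $g$ is concave on $[\tau,\infty)$, and $g(\tau)=0$.*
- *(b) For $\tau\le x\le h$,*
$$(h-x)U(h)\le\sum_{j\in A}w_j\big(\min\{\rho_j(\gamma_h),h\}-x\big)^+\le g(h)-g(x)\le(h-x)U(x).$$

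### 5.3 The Plan-Extend-Sweep Policy

From now on, let $c\equiv16/5$ and $k\equiv c-1=11/5$. The Plan-Extend-Sweep policy (PES) works in rounds. In each round, it follows a planned route, may extend the trip along a second route, and then sweeps home. An extension delays the requests behind the head, but spares the covered requests ahead of it a full round trip.

A round starts at home at some time $T$, with a route $\gamma$ and a set $O$ of *open* requests. The set $O$ contains all unserved requests, including future ones. An open request is *covered* if $\rho_j(\gamma)\le T$. In the first round, $T=1$, all requests are open, and $\gamma$ stays at home. Within a round, we take $T$ as the unit of time and length, so the round starts at time 1.

<u>PES Policy</u> (one round):

1. If $\gamma$ has a read that starts at a time $C\le1$ and ends after time 1, *defer* that read. Otherwise, let $C=1$. Follow $\gamma$ for $C$ time units, reaching a depth $p\le C$. Let
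$$t=1+C,\qquad u=t-p,\qquad v=t+p.$$
2. Let $\Lambda$ contain the covered open requests whose first read in $\gamma$ was deferred. Let $B$ contain the uncovered open requests with $a_j\le t$ and $d_j\le p$. Let $A$ contain the other uncovered open requests. Define $g$, $\gamma_h$, and $U$ from $A$ with $\tau=1$.
3. Option 0 has $h_0=1$, $Z_0=\max\{v,k\}$, and $U_0=w(A)$. If $v\le k$, choose it. Otherwise, let $q=(v-k)/(2p)$ and define options $i=1,\dots,10$ by
$$h_i=1+\frac{5q}{44}\,i,\qquad Z_i=u+2h_i,\qquad U_i=U(h_i).$$
Choose an option $i\in\{0,\dots,10\}$ that minimizes
$$(Z_i-u)\big(w(B\cup\Lambda)+U_i-U(t)\big).\tag{10}$$
4. Let $S$ contain the requests of $A$ covered by $\gamma_{h_i}$ if $i\ge1$, and let $S=\emptyset$ if $i=0$. Read the files of $S$ in the order of their first reads in $\gamma_{h_i}$. Then sweep home and wait until time $Z_i$.
5. Start the next round at time $T'=Z_i$, with route $\gamma_{T'}$ and open set $O'=A\setminus S$.

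In the analysis, we compare the chosen option with a random one. When $v>k$, let $\mathbb E$ denote the expectation in which option 0 has probability $1-q$ and each other option has probability $q/10$.

**Lemma 2 (Parameter Bounds).** *If $v>k$, the following statements hold:*

- *(a) $C>3/5$, $\;0<q\le2/5$, and the mean $\bar h$ of $h_1,\dots,h_{10}$ is at most $5/4$.*
- *(b) Every option satisfies $v\le Z_i\le kt$ and $h_{10}\le\min\{t,3Z_i/5\}$.*
- *(c) $\mathbb E[Z_i]\le c$ and $\mathbb E[Z_i]\le v+k(C-3/5)$.*

**Theorem 3 (PES Performance).** *PES is $16/5$-competitive for the online LTS.*

*Proof.* We first verify that a round can be carried out, and then bound its cost with a potential function.

**Feasibility.** Step 3 takes place at time $t$, and $h_i\le t$ by Lemma 2(b). Requests released after $t$ cancel in $U_i-U(t)$, so (10) can be evaluated online.

Every $j\in S$ has $a_j\le t$ and is not in $B$, so $d_j>p$. The first read in Step 4, of a file of depth $d$, therefore starts at time $t+d-p=u+d$. By the triangle inequality, each read in Step 4 starts at most $u$ later than in $\gamma_{h_i}$. Hence
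$$R_j\le u+\rho_j(\gamma_{h_i})\qquad\text{for } j\in S.\tag{11}$$
The last of these reads starts by time $u+h_i$, at depth at most $h_i$, so the head is home by $Z_i$. If $S=\emptyset$, it is home at time $v\le Z_i$. In either case, the sweep serves $\Lambda$ by time $Z_i-p$ and $B$ by time $Z_i$.

**The potential.** At the start of a round with time $T$ and route $\gamma$, give each open request the allowance
$$\psi_j\equiv\begin{cases}T+\rho_j(\gamma)+k\big(\rho_j(\gamma)-3T/5\big)^+&\text{if } j \text{ is covered},\\ cT&\text{otherwise.}\end{cases}$$
Let $\Psi\equiv\sum_{j\in O}w_j\psi_j$, and let primes refer to the next round. We prove that
$$\sum_{j\in O\setminus O'}w_jR_j+\Psi'\le\Psi+c\,g(T').\tag{12}$$
Both sides scale with $T$, so we again take $T=1$. A covered open request outside $\Lambda$ has $R_j\le1+\rho_j(\gamma)\le\psi_j$. It remains to account for $A$, $B$, and $\Lambda$.

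**Requests in $A$.** Let $i$ be the chosen option, and write $W=w(A)$, $h=h_i$, and $Z=Z_i$. By (11),
$$\sum_{j\in S}w_jR_j\le(u+1)(W-U_i)+g(h)-(h-1)U_i.\tag{13}$$
For option 0, both sides are zero.

Let $\sigma\equiv U(t)$ and $\theta\equiv\min\{t,3Z/5\}$. Since $k\le Z\le kt$, we have $\theta\ge1$ and $k\theta\ge Z$. Since $Z>2\ge t$, Lemma 1(b) gives $U(Z)\le\sigma$.

For $j\in O'$, let $m_j\equiv\min\{\rho_j(\gamma_Z),Z\}$. Then
$$\psi'_j\le Z+h+(m_j-h)^++k(m_j-\theta)^++(k\theta-Z)\,\mathbf 1[\rho_j(\gamma_Z)>Z].$$
For a covered request, this follows from $\theta\le3Z/5$. For an uncovered request, both sides equal $cZ$. Summing over $O'$, which has weight $U_i$, and applying Lemma 1(b) at $x=h$ and $x=\theta$, we obtain
$$\Psi'\le(Z+h)U_i+g(Z)-g(h)+k\big(g(Z)-g(\theta)\big)+(k\theta-Z)\sigma.\tag{14}$$

The requests in $A$ have total allowance $cW$. Define their excess as
$$X\equiv\sum_{j\in S}w_jR_j+\Psi'-cW-c\,g(Z),$$
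and let $\hat g(x)\equiv g(x)-\sigma(x-1)$. Adding (13) and (14) gives
$$\begin{aligned}X&\le(u-k)W+(Z-u)U_i-k\,g(\theta)+(k\theta-Z)\sigma\\&=(u-k)(W-\sigma)+(Z-u)(U_i-\sigma)-k\,\hat g(\theta).\end{aligned}\tag{15}$$
By Lemma 1, $\hat g$ is concave, $\hat g(1)=0$, and $\hat g(x)\le\hat g(t)$ for $x\in[1,t]$. Hence $\hat g$ is nonnegative and nondecreasing on $[1,t]$.

**The case $v\le k$.** Here $Z=k$ and $U_i=W$, so (15) gives $X\le0$. The sweep starts at time $t$. It serves each $j\in\Lambda$ by time $1+C\le\psi_j$, and each $j\in B$ by time $v<c=\psi_j$. This proves (12).

**The case $v>k$.** Each request in $\Lambda$ has $\rho_j(\gamma)\ge C$, so its allowance is at least $t+k(C-3/5)$. Also, $\theta\ge h_{10}$ by Lemma 2(b). The left-hand side of (12) minus its right-hand side is therefore at most
$$\begin{aligned}Y_i\equiv{}&w(B)(Z_i-c)+w(\Lambda)\big(Z_i-v-k(C-3/5)\big)\\&+(u-k)(W-\sigma)+(Z_i-u)(U_i-\sigma)-k\,\hat g(h_{10}).\end{aligned}$$
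The quantity $Y_i$ differs from (10) by a term that does not depend on $i$. The policy thus minimizes $Y_i$, and it suffices to show that $\mathbb E[Y_i]\le0$.

The first two terms have nonpositive expectation by Lemma 2(c). Since $(1-q)(Z_0-u)=k-u$, the contribution of option 0 to the fourth term cancels the third term. Hence
$$\mathbb E[Y_i]\le\frac q{10}\sum_{i=1}^{10}2h_i(U_i-\sigma)-k\,\hat g(h_{10}).$$
Let $\Delta_i\equiv\hat g(h_i)-\hat g(h_{i-1})$. Lemma 1(b) gives $U_i-\sigma\le44\Delta_i/(5q)$. The $h_i$ increase while the $\Delta_i$ do not, so Chebyshev's sum inequality yields
$$\frac q{10}\sum_{i=1}^{10}2h_i(U_i-\sigma)\le\frac{44}{25}\sum_{i=1}^{10}h_i\Delta_i\le\frac{44}{25}\,\bar h\,\hat g(h_{10})\le\frac{11}{5}\,\hat g(h_{10}).$$
Thus $\mathbb E[Y_i]\le0$, and (12) holds.

**Summing over rounds.** Return to the original units, and let $1=T_0<T_1<\cdots$ be the starting times of the rounds. They satisfy $T_{r+1}\ge kT_r$. Let $R_j^*\ge1$ be the response times in an optimal schedule. Ordering the files by their first reads in that schedule, with unread files last, gives a route with $\rho_j\le R_j^*$ for all $j$. The function $g_r$ of round $r$ therefore satisfies
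$$g_r(T_{r+1})\le\sum_jw_j\big(\min\{R_j^*,T_{r+1}\}-T_r\big)^+.\tag{16}$$
The right-hand sides sum to $\mathrm{OPT}-\sum_jw_j$, and the initial potential is $c\sum_jw_j$. By (12), at the start of every round, the cost of the requests that are no longer open plus the potential is at most $c\cdot\mathrm{OPT}$. The potential is at least $T_r\,w(O)$, so $O$ eventually becomes empty, and the theorem follows. ∎

### 5.4 Efficient Implementation

PES solves (9) at most twelve times per round, and it starts $O(1+\log t)$ rounds by time $t\ge1$. The linear structure of the tape lets us replace the $n!$ orderings by a family of routes that can be searched by dynamic programming.

**Proposition 3 (Efficient Planning).** *For every $\epsilon\in(0,1]$, there is a version of PES that is $\frac{16}{5}(1+\epsilon)$-competitive and whose number of arithmetic operations per round is polynomial in $n$, $1/\epsilon$, and the number of released requests.*

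## 6 Conclusions

This paper quantifies the value of information in online tape sequencing. The factor 7 is optimal for blind policies. Knowledge of the layout lowers it to exactly $c^*\approx4.7785$, up to an additive term in the largest file size, and a simple policy attains this value. Observing the requests lowers it to at most $16/5$.

Two gaps remain. Without an additive term, the optimal oblivious ratio lies between $c^*$ and 5.16. The optimal ratio over all deterministic policies lies between $1+\sqrt2$ and $16/5$. Our results concern worst-case performance, and we have not evaluated the policies numerically.

## References

Baeza-Yates, R., J. Culberson, and G. Rawlins (1993). Searching in the plane. *Information and Computation* 106.

Bienkowski, M., A. Kraska, and H.-H. Liu (2021). Traveling repairperson, unrelated machines, and other stories about average completion times. *ICALP*. arXiv:2102.06904.

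Cardonha, C., A. A. Cire, and L. C. Villa Real (2021). On approximate sequencing policies for linear storage devices. arXiv:2112.07018.

Cardonha, C., and L. C. Villa Real (2016). Online algorithms for the linear tape scheduling problem. *ICAPS*.

Cardonha, C., and L. C. Villa Real (2018). Theoretical and practical aspects of the linear tape scheduling problem. arXiv:1810.09005.

Chrobak, M., C. Kenyon, J. Noga, and N. Young (2008). Incremental medians via online bidding. *Algorithmica* 50.

Czyzowicz, J., E. Kranakis, D. Krizanc, L. Narayanan, J. Opatrny, and S. Shende (2017). Linear search with terrain-dependent speeds. arXiv:1701.03047.

Feuerstein, E., and L. Stougie (2001). On-line single-server dial-a-ride problems. *Theoretical Computer Science* 268.

Goemans, M., and J. Kleinberg (1998). An improved approximation ratio for the minimum latency problem. *Mathematical Programming* 82.

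Honoré, V., B. Simon, and F. Suter (2022). An exact algorithm for the linear tape scheduling problem. *ICAPS*. arXiv:2112.09384.

Hwang, D., and P. Jaillet (2018). Online scheduling with multi-state machines. *Networks* 71.

Maharjan, B., and G. Sharma (2026a). Beyond 4: Improved competitive traveling repairperson. arXiv:2611.21943.

Maharjan, B., and G. Sharma (2026b). Online $k$-TRP and $k$-DARP on a line: Simplified and improved. arXiv:2612.08247.

## Appendix A: Proofs

### A.1 Oblivious Policies

*Proof of Proposition 1.* Suppose that a blind policy is $c$-competitive with $c<7$, and fix a large $L$. For $1\le b<L$, consider the tape whose first file has size $b$ and whose other files have size 1. The policy moves identically on all these tapes.

Let $e(b)$ be the time at which the head first completes a full-speed movement from depth $b$ to home. The function $e$ is nondecreasing, and a single request for file 1 at time 0 shows that $e(b)\le(c+1)b$.

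Let $T_1<T_2<\cdots$ be the distinct values of $e$, let $T_0=0$, and let $F_r\ge r$ be the largest $b$ with $e(b)=T_r$. Then $T_r-T_{r-1}\ge2F_r$. As long as $F_r+1<L$,
$$T_{r+1}\le(c+1)(F_r+1)\le\frac{c+1}{2}\Big(1+\frac1r\Big)(T_r-T_{r-1}).$$
In particular, $T_r\le(c+1)^r$, so the sequence is arbitrarily long when $L$ is large. For $r\ge2$, the inequality $T_r-T_{r-1}\le T_r^2/(4T_{r-1})$ gives
$$\frac{T_{r+1}}{T_r}\le\frac{c+1}{8}\Big(1+\frac1r\Big)\frac{T_r}{T_{r-1}}.$$
Since $T_2/T_1\le c+1<8$, these ratios fall below 1 after a number of steps that depends only on $c$. This is a contradiction. ∎

### A.2 Adaptive Policies

*Proof of Proposition 2.* Let $m$ be large. The tape has a first file of size $s=m^2$, followed by $2s+m$ unit files. Request file 1 at time 0, and let $t\ge s$ be the time at which the policy starts to read it. If $t\ge(1+\sqrt2)s$, we are done, since $\mathrm{OPT}=s$.

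Otherwise, at time $t'=\lfloor t\rfloor+1$, request the $m$ files of depths $t'+1,\dots,t'+m$. The policy finishes its read at home at time $t+s$, so its cost is at least $m(2t+s)$. A single sweep from depth $t'+m$ shows that
$$\mathrm{OPT}\le m(t'+2m)+2(t'+m)=mt\,\big(1+O(1/m)\big).$$
The ratio is therefore at least $2+s/t-O(1/m)\ge1+\sqrt2-O(1/m)$. A policy that reads the only pending file without waiting has $t=s$, which gives $3-O(1/m)$. ∎

*Proof of Lemma 1.* For a fixed route, each term of (9) is concave in $h\ge\tau$ and vanishes at $h=\tau$. This proves (a).

The first inequality in (b) keeps only the uncovered requests. For the other two, we use the identity
$$(\min\{\rho,h\}-\tau)^+=(\min\{\rho,x\}-\tau)^++(\min\{\rho,h\}-x)^+.$$
Take the weighted sum over $A$ with $\rho=\rho_j(\gamma_h)$. The left-hand side is $g(h)$, and the first sum on the right is at least $g(x)$. This gives the second inequality.

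Now take $\rho=\rho_j(\gamma_x)$. The left-hand side is at least $g(h)$, the first sum on the right equals $g(x)$, and the second is at most $(h-x)U(x)$. This gives the third inequality. ∎

*Proof of Lemma 2.* By definition,
$$2pq=v-k=C+p-6/5>0.$$

(a) Since $p\le C\le1$, we have $C>3/5$, $p>0$, and
$$q=\frac12-\frac{6/5-C}{2p}\le\frac{C-3/5}{C}\le\frac25.\tag{17}$$
Hence $\bar h=1+5q/8\le5/4$.

(b) Since $p\le1$, we have $v=Z_0\le Z_1\le\dots\le Z_{10}$. Also, $h_{10}=1+25q/22\le16/11<t$. From $p(1-2q)=6/5-C\ge1/5$ and $8q(1-2q)\le1$, we get $p\ge8q/5$. Therefore
$$kt-Z_{10}=\frac25+\frac C5+2pq-\frac{25q}{11}\ge\frac12+\frac{16q^2}{5}-\frac{25q}{11},$$
$$\frac{3v}{5}-h_{10}=\frac8{25}+\frac{6pq}{5}-\frac{25q}{22}\ge\frac8{25}+\frac{48q^2}{25}-\frac{25q}{22}.$$
Both quadratics have negative discriminant and are thus positive.

(c) We have
$$\mathbb E[Z_i]=u+2p(1-q)+2q\bar h=k+2q\bar h\le k+5q/2\le c.$$
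Using $p>6/5-C$, then $C>1/2$, and then (17), we obtain
$$\mathbb E[Z_i]-v\le(5/2-2p)q\le(1/10+2C)q\le kCq\le k(C-3/5).\qquad∎$$

*Proof of Proposition 3.* Inequality (12) holds for any finite family of routes, and the family may change from round to round. Only (16) depends on the family. We use the nested detours of Honoré et al. (2022), padded with waiting time.

**Nested routes.** A *detour* $[i,e]$ starts at $x_e$, reads files $e,e-1,\dots,i$, and returns to $x_e$. A *nested route* is given by a set of detours with distinct left endpoints, any two of which are disjoint or nested as sets of files. The head moves away from home and, upon reaching $x_e$, performs the detours with right endpoint $e$, shortest first.

For every ordering of the files, some nested route reads every file no later. To see this, cut the ordering into blocks, starting a new block at each file that is deeper than all preceding ones. Replace a block with first file $e$ and smallest file $i$ by the detour $[i,e]$. The original block travels from $x_e$ to each of its files, and it visits $x_{i-1}$ before the next block starts. Hence no first read is delayed.

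Next, process the detours in chronological order. While file $i$ of the current detour $[i,e]$ belongs to an earlier detour, increase $i$ by one. This stops at some $i\le e$, because no earlier detour contains $e$. It delays no first read, and the resulting route is nested.

**Padding.** In a round starting at time $T$, let $\delta\equiv\epsilon T/(2n)$. We use the family of nested routes in which each detour is followed by a wait that rounds its duration up to a multiple of $\delta$. There are at most $n$ detours, so some route of this family has $\rho_j\le R_j^*+\epsilon T/2$ for all $j$.

Request $j$ contributes to (9) under this route only if $R_j^*>T/2$, in which case $\rho_j\le(1+\epsilon)R_j^*$. Thus (16) holds with $(1+\epsilon)R_j^*$ in place of $R_j^*$, and the claimed ratio follows.

**The dynamic program.** Every horizon used in the round satisfies $h\le2kT$. Let the *delay* be the time spent on detours so far, in units of $\delta$. A detour $[i,e]$ that starts with delay $b$ reads file $f$ at time $2x_e+\delta b-x_f$. We may cap delays at $\bar b\equiv\lceil h/\delta\rceil=O(n/\epsilon)$, since all reads after time $h$ have the same cost in (9).

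Let $\phi_f(\xi)$ be the cost in (9) of the released requests of $A$ for file $f$, if $f$ is first read at time $\xi$. Define $V(i,l,b,b',Y)$ as the minimum cost of files $i,\dots,l$ over nested sets of detours within $[i,l]$ that take the delay from $b$ to $b'$. Here a file $f$ that lies in none of these detours is read by an enclosing detour at time $Y-x_f$, with $Y=\infty$ if there is no such detour.

For an empty range, the value is 0 if $b=b'$ and $\infty$ otherwise. For a nonempty range, file $i$ either lies in no detour within $[i,l]$ or is the left endpoint of exactly one. Hence $V(i,l,b,b',Y)$ is the smaller of
$$\phi_i(Y-x_i)+V(i+1,l,b,b',Y)$$
and
$$\min_{i\le e\le l,\;b\le b_1\le\bar b}\Big\{\phi_i(Y_1-x_i)+V(i+1,e,b,b_1,Y_1)+V(e+1,l,b_2,b',Y)\Big\},$$
where $Y_1=2x_e+\delta b_1$ and $b_2=\min\{\bar b,\;b_1+\lceil2(x_e-x_{i-1})/\delta\rceil\}$.

The parameter $Y$ takes $O(n\bar b)$ values, so the numbers of states and transitions are polynomial in $n$ and $1/\epsilon$. A minimizer of (9) is recovered from $\min_{b'}V(1,n,0,b',\infty)$. ∎
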